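\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{{\rm E}}
\newcommand{\F}{\mathcal F}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}
\title{Change-points analysis for GINAR models with unknown thinning and innovation laws via a generating-function description length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{14.5truecm}
{\bf Abstract}~~The minimum description length (MDL) criterion for change-points in generalized integer-valued autoregressive (GINAR) processes uses the Poisson quasi-likelihood, which models only the conditional mean. We keep the MDL penalty and use instead a concave quasi-likelihood for the conditional probability generating function, with any constant weight $w\in(0,1)$. We assume uniformly subcritical regimes of bounded order, uniformly nonvanishing innovations and first- and last-lag thinnings, and a bounded innovation moment of some positive order. The laws are otherwise unknown, and the counts may have infinite mean. The criterion is minimized with no minimum span and no bound on the number of changes. It finds that number exactly, with probability tending to one, if both segments next to a change of size $\delta$ are longer than a large constant times $\delta^{-2}\log n$. Size is measured through the generating functions. Each change is located within $O_p(\delta^{-2})$. Both rates are optimal up to constants, and there may be of order $n/\log n$ changes. For fixed regimes with linear spacing and $w<1/4$, the bound on the fitted orders can also be removed. The number of changes, their relative locations, the orders, and the entire thinning and innovation laws are then estimated strongly consistently.

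\medskip
$\mathbf{Keywords:}$ GINAR($p$) model $\cdot$ multiple change-points $\cdot$ minimum description length $\cdot$ probability generating function $\cdot$ heavy tails
\end{minipage}
\end{center}

\section{Introduction}
Thinning is the standard way of carrying autoregression over to counts. The INAR(1) model of Al-Osh and Alzaid (1987) uses binomial thinning, and many other operators have followed, such as the negative binomial thinning of Risti\'c et al.\ (2009). The GINAR model of Latour (1998) contains both. We describe it by its laws rather than by their means.

\begin{definition}
A GINAR($p$) regime, $p\ge1$, is a vector $(F_0,F_1,\dots,F_p)$ of laws on $\{0,1,2,\dots\}$. It generates counts by
\begin{equation}\label{ginar}
X_t=\sum_{k=1}^p\sum_{i=1}^{X_{t-k}}B_{t,k,i}+Z_t,
\end{equation}
where all the variables $B_{t,k,i}\sim F_k$ and $Z_t\sim F_0$ are independent. The mean of $F_k$, $k\ge1$, is denoted by $\alpha_k$.
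\end{definition}

A long series seldom stays in one regime, which leads to the multiple change-points (MCP) model.

\begin{definition}\label{mcp}
Let $0=\tau_0<\tau_1<\dots<\tau_{m+1}=n$, $S_j=(\tau_{j-1},\tau_j]$ and $n_j=\tau_j-\tau_{j-1}$. The MCP-GINAR process $\{X_t\}_{t=1}^n$ starts from known initial values $X_t$, $t\le0$, and for $t\in S_j$ follows (\ref{ginar}) with a regime $(F_{0,j},\dots,F_{p_j,j})$.
\end{definition}

Sheng and Wang (2023) estimate such models by the MDL criterion of Davis et al.\ (2006), with the Poisson quasi-likelihood of Ahmad and Francq (2016) as cost function. The attraction is that neither the thinning operator nor the innovation law has to be specified. Using Davis and Yau (2013), they obtain weak consistency under $4+\eta$ moments and strong consistency under $8+\eta$ moments. These theorems concern a search over segments of length at least $\epsilon n$, and hence over boundedly many changes, whereas their algorithm accepts segments as short as ten observations. They also point out that the upper bound on the order has no natural value.

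Other work on count series has similar restrictions. Diop and Kengne (2021) and Sheng and Wang (2024) obtain $O_p(1)$ localization for a fixed number of linearly spaced changes in the conditional mean. The former assume more than three moments, and the latter assume in particular an exponential moment of the quasi-log-likelihood. A change from binomial to negative binomial thinning with the same $\alpha$ lies outside all these results.

More is known for other kinds of data. For a piecewise constant mean with sub-Gaussian noise, the optimal detection and localization rates are given by Wang et al.\ (2020) and Verzelen et al.\ (2023); see also Zheng et al.\ (2022). Heavy-tailed noise is treated by Fearnhead and Rigaill (2019) and Cho and Kirch (2022), and general changes in the law of independent data by Zou et al.\ (2014) and Madrid Padilla et al.\ (2021). Banerjee et al.\ (2026) treat changes in the continuous marginal law of a Markov chain, given a bound on their number.

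We ask whether one description length, minimized without such constraints, can work across the GINAR family. We show that it can. The obstacle is that a Poisson quasi-likelihood ratio can have expectation above one when the counts are overdispersed, so that it is not on the scale for which the penalty was derived. Generalized thinning supplies a second regression with $p+1$ parameters that is free of this defect: $-\log\E(s^{X_t}\mid\text{past})$ is linear in the lagged counts, whatever the laws are.

The contributions are as follows. All of them concern subcritical regimes with nonvanishing innovations and first- and last-lag thinnings, and with an innovation moment of some positive order (Assumption A1). First, for bounded orders, the resulting criterion recovers the number of changes without a minimum span or a bound on that number, under a spacing condition of optimal order. Second, it locates each change at the optimal rate. Third, for fixed regimes with linear spacing and a small enough weight on the quasi-likelihood, it is strongly consistent for every change of regime, needs no bound on the order, and estimates the laws themselves.

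Several ingredients are borrowed. Log-linearity of the conditional transform is the compound autoregressive property, which Darolles et al.\ (2006) also use for nonparametric estimation. Hudecov\'a et al.\ (2015, 2017) use empirical generating functions for goodness-of-fit and change tests in count series. The Bernoulli quasi-likelihood for responses in $[0,1]$ is that of Papke and Wooldridge (1996), and averaging Bernoulli likelihoods over an index is the idea of Zou et al.\ (2014). Lemma \ref{basic} is the convexity argument of Hoeffding (1963), and we use it as Kraft's inequality is used by Barron and Cover (1991). Order estimation without a prior bound was studied for finite Markov chains by Csisz\'ar and Shields (2000).

Section 2 introduces the quasi-likelihood, Section 3 states the results, Section 4 describes the computation and Section 5 concludes. The theorems are proved in the Appendix.

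\section{Statistical inference for the GINAR($p$) model}
Let $\F_t=\sigma(X_u,u\le t)$ and let $g_{k,j}$ be the probability generating function of $F_{k,j}$. For $0<s<1$ put
\[
\theta_j(s)=\big(-\log g_{0,j}(s),\dots,-\log g_{p_j,j}(s)\big)^\top,\qquad W_t=(1,X_{t-1},X_{t-2},\dots)^\top .
\]
Parameter vectors are padded with zeros when necessary. Independence in (\ref{ginar}) gives
\begin{equation}\label{affine}
\E(s^{X_t}\mid\F_{t-1})=\exp\{-\theta_j(s)^\top W_t\},\qquad t\in S_j .
\end{equation}

\subsection{Generating-function quasi-likelihood}
For $\theta\in\Theta_q=[0,\infty)^{q+1}$ let $\mu_t(\theta)=\exp(-\theta^\top W_t)$. With $0\log0=0$, define
\begin{equation}\label{ql}
\ell_{t,s}(\theta)=s^{X_t}\log\mu_t(\theta)+(1-s^{X_t})\log\{1-\mu_t(\theta)\},\qquad Q_s(I,\theta)=\sum_{t\in I}\ell_{t,s}(\theta).
\end{equation}
Where $\mu_t<1$, the derivatives are
\begin{equation}\label{der}
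\nabla\ell_{t,s}=\frac{\mu_t-s^{X_t}}{1-\mu_t}W_t,\qquad
\nabla^2\ell_{t,s}=-\frac{(1-s^{X_t})\mu_t}{(1-\mu_t)^2}W_tW_t^\top .
\end{equation}
Thus $Q_s(I,\cdot)$ is concave. It is upper semicontinuous and at most $-\sum_{t\in I}s^{X_t}\theta^\top W_t$, so it attains its maximum on $\Theta_q$.

\begin{lemma}\label{basic}
If $F_{0,j}$ is not the point mass at zero, then for all $t\in S_j$, $s\in(0,1)$, $q\ge1$ and $\theta\in\Theta_q$,
\[
\E\big[\exp\{\ell_{t,s}(\theta)-\ell_{t,s}(\theta_j(s))\}\mid\F_{t-1}\big]\le1 .
\]
\end{lemma}
\noindent\textbf{Proof.} Write $y=s^{X_t}$, $\mu=\mu_t(\theta_j(s))\in(0,1)$ and $\mu'=\mu_t(\theta)$. The exponential equals
\[
\Big(\frac{\mu'}{\mu}\Big)^y\Big(\frac{1-\mu'}{1-\mu}\Big)^{1-y}\le y\frac{\mu'}{\mu}+(1-y)\frac{1-\mu'}{1-\mu}.
\]
By (\ref{affine}), the right side has conditional mean one.\eop

\begin{remark}
The Poisson quasi-likelihood is a limit of (\ref{ql}). If $s=e^{-u}$, $\theta=u\beta$ and $\xi_t=\beta^\top W_t>0$, then as $u\downarrow0$,
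\[
\ell_{t,s}(\theta)=u(X_t\log\xi_t-\xi_t)+o(u)+\text{a term free of }\beta .
\]
Lemma \ref{basic} does not survive division by $u$. If $X$ has mean $\xi$ and variance $\sigma^2>\xi$, the Poisson ratio of $(1-\epsilon)\xi$ against $\xi$ has mean $1+(\sigma^2-\xi)\epsilon^2/2+o(\epsilon^2)$ as $\epsilon\downarrow0$.
\end{remark}

\begin{remark}
No other transformation of the counts reduces the innovation law to one parameter. Take order one and binomial thinning. Suppose that, among finitely supported innovation laws, $\E\{f(X_t)\mid X_{t-1}=1\}$ depends only on $\E f(Z_t)$. Then every finitely supported signed measure annihilating $1$ and $f$ annihilates $f(\cdot+1)$. Hence $f(y+1)=sf(y)+c$ for some real $s,c$, and $f(y)$ is an affine function of $y$ or of $s^y$.
\end{remark}

\section{Main results}
Theorem \ref{number} concerns the number of change-points, and Theorem \ref{location} their locations and the orders. Theorem \ref{strong} gives strong consistency and Theorem \ref{lower} gives lower bounds.

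\medskip\noindent\emph{\textbf{Notations:}}
\begin{itemize}
\item $\mathcal G\subset(0,1)$ is a finite nonrandom grid. We write $\av{f}$ for the average of $f(s)$ over $s\in\mathcal G$, and $\|f\|=\av{|f|^2}^{1/2}$, where $|\cdot|$ is the Euclidean norm.
\item The size of the $j$-th change is $\delta_j=\|\theta_{j+1}-\theta_j\|$.
\item An interval is a set of consecutive integers in $\{1,\dots,n\}$. A candidate model is any partition into nonempty intervals $I_1,\dots,I_{k+1}$, $0\le k<n$, together with orders $q_i\ge1$.
\end{itemize}

\noindent\emph{\textbf{Assumptions:}} Fix $\kappa\in(0,1/2)$ and an integer $P_0\ge1$. The regimes, the change-points, their number and the grid may all depend on $n$.
\begin{itemize}
\item[A1.] Every regime has $p_j\le P_0$, $\sum_k\alpha_{k,j}\le1-\kappa$ and $\E Z_t^\kappa\le1/\kappa$. Each of $F_{0,j}$, $F_{1,j}$ and $F_{p_j,j}$ gives mass at least $\kappa$ to $\{1,2,\dots\}$. The initial values are at most $1/\kappa$.
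\item[A2.] $\mathcal G\subset[\kappa,1-\kappa]$ has at least one and at most $n$ points.
\item[A3.] $\delta_j^2\min(n_j,n_{j+1})\ge A\log n$ for $1\le j\le m$.
\end{itemize}
Any finite set of regimes admitted by Sheng and Wang (2023) satisfies A1 for some $\kappa$ and $P_0$, even without the moment conditions of their theorems.

For a weight $w\in(0,1)$, the criterion is
\begin{align}\label{mdl}
\mathbf{MDL}={}&\log\max(k,1)+(k+1)\log n+\sum_{i=1}^{k+1}\log q_i+\sum_{i=1}^{k+1}\frac{q_i+1}{2}\log|I_i|\nonumber\\
&-w\sum_{i=1}^{k+1}\av{\max_{\theta\in\Theta_{q_i}}Q_s(I_i,\theta)}.
\end{align}
The first line is the usual penalty. Although $\theta$ is fitted separately at each grid point, the penalty does not depend on the grid. Given a minimizer, denote its number of changes by $\hat m$, its change-points by $\hat\tau_j$, its orders by $\hat p_j$, and the maximizer on its $j$-th segment by $\hat\theta_j(s)$.

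\begin{theorem}\label{number}
{\rm\bf(Exact Recovery)} Fix $\kappa$, $P_0$, $w\in(0,1)$ and $0<x<1/w-1$. There are constants $A,C,n_0$, depending only on these four numbers, with the following property. If $n\ge n_0$ and A1--A3 hold, there is an event $\mathcal E_n$ with $\Pr(\mathcal E_n)\ge1-n^{-x}$ on which every minimizer of (\ref{mdl}) over all candidates with orders at most $P_0$ satisfies $\hat m=m$ and, for all $j$,
\[
|\hat\tau_j-\tau_j|\le\frac{C\log n}{\delta_j^2},\qquad \hat p_j\ge p_j,\qquad \|\hat\theta_j-\theta_j\|^2\le\frac{C\log n}{n_j}.
\]
\end{theorem}

If the $\delta_j$ are bounded below, A3 allows segments of length proportional to $\log n$, so $m$ may be of order $n/\log n$. For an individual change-point the logarithm in the error can be removed.

\begin{theorem}\label{location}
{\rm\bf(Locations and Orders)} The constants in Theorem \ref{number} can be chosen so that, under the same conditions, for every $j$ and $M\ge1$,
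\begin{align*}
\Pr\big(\mathcal E_n\cap\{\delta_j^2|\hat\tau_j-\tau_j|>M\}\big)&\le C/M,\\
\Pr\big(\mathcal E_n\cap\{\hat p_j\ne p_j\}\big)&\le n_j^{-(1+x)/2}\qquad\text{provided }n_j\ge n^\kappa .
\end{align*}
\end{theorem}

To estimate the laws, let $\hat F_{k,j}$ be a law on $\{0,1,\dots\}$ whose generating function minimizes, to within $1/n$, the $\|\cdot\|$-distance to $\exp(-\hat\theta_{k,j})$. Here $\hat\theta_{k,j}$ is coordinate $k$ of $\hat\theta_j$.

\begin{theorem}\label{strong}
{\rm\bf(Strong Consistency)} Let $m$, the regimes and a bounded sequence of initial values be fixed, and let $\tau_j=[\lambda_jn]$ with $0<\lambda_1<\dots<\lambda_m<1$. Assume that adjacent regimes are different, and that each has $\alpha_{1,j}>0$, $\alpha_{p_j,j}>0$, $\sum_k\alpha_{k,j}<1$ and $0<\E Z_t^\eta<\infty$ for some $\eta>0$. Let $\mathcal G$ consist of $N_n\le n$ equally spaced points spanning a fixed interval $[s_0,s_1]$, where $0<s_0<s_1<1$ and $N_n\to\infty$. Minimize (\ref{mdl}) over all partitions, with either
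\begin{itemize}
\item[(a)] $w<1/2$ and orders at most a fixed $P_0\ge\max_jp_j$, or
\item[(b)] $w<1/4$ and all orders $1,\dots,n$.
\end{itemize}
Then almost surely, for all large $n$ and all $j$,
\[
\hat m=m,\qquad\hat p_j=p_j,\qquad|\hat\tau_j-\tau_j|\le C\log n,\qquad\|\hat\theta_j-\theta_j\|\le C\sqrt{\frac{\log n}{n}}
\]
for a constant $C$. Moreover $\hat\tau_j-\tau_j=O_p(1)$, and almost surely $\hat F_{k,j}\to F_{k,j}$ in total variation for $0\le k\le p_j$.
\end{theorem}

For the lower bounds, let $R_\gamma$ be the first-order regime with Bernoulli$(1/2)$ thinning and Poisson$(\gamma)$ innovations, and start from zero. For $\gamma\in[1,2]$, A1 holds. Under A2, a change between $R_1$ and $R_{1+d}$ has size $\delta=d\,\|1-s\|\in[\kappa d,d]$.

\begin{theorem}\label{lower}
{\rm\bf(Optimality)} Let $0<d\le1$, possibly depending on $n$.
\begin{itemize}
\item[(i)] Let $h$ be an integer with $1\le h\le\sqrt n$ and $hd^2\le\frac14\log n$. Consider the model $R_1$ without change, and the models in which one interior segment of length $h$ follows $R_{1+d}$ instead. Every estimator of $m$ errs with probability at least $1/2-o(1)$ in one of them.
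\item[(ii)] Consider two models with a single change from $R_1$ to $R_{1+d}$, at locations $[d^{-2}]$ apart. In one of them, any given estimator misses the change-point by at least $1/(4d^2)$ with probability at least $1/(4e)$.
\end{itemize}
\end{theorem}
Thus A3 and the rate $\delta_j^{-2}$ can be improved only in their constants.

\begin{remark}
In the usual one-parameter families the mean is a smooth function of one value of the generating function. That value is $1-\alpha(1-s)$ for the Bernoulli law, $\{1+\alpha(1-s)\}^{-1}$ for the geometric law and $e^{-\alpha(1-s)}$ for the Poisson law of mean $\alpha$. If the family is known, its parameter therefore inherits the rate of $\hat\theta_j$.
\end{remark}

\begin{remark}
In Definition \ref{mcp} each regime continues from the observed past. One may instead join pieces of independent stationary processes. If the innovations have full support, the conclusions of Theorem \ref{strong} hold in probability for that model too. Indeed, its likelihood ratio with respect to ours is a product of $m+1$ fixed finite functions of the $2\max_jp_j$ values around $\tau_0,\dots,\tau_m$. This ratio is tight under the joined model, which is therefore contiguous to ours.
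\end{remark}

\section{Dynamic programming algorithm}
No stochastic search is needed. For $0\le a<b\le n$ compute
\[
c(a,b)=\min_q\Big\{\log n+\log q+\frac{q+1}2\log(b-a)-w\av{\max_{\Theta_q}Q_s((a,b],\cdot)}\Big\}.
\]
Following Auger and Lawrence (1989), set $H_0(b)=c(0,b)$ and
\[
H_k(b)=\min_{k\le a<b}\{H_{k-1}(a)+c(a,b)\}.
\]
The minimum of (\ref{mdl}) is $\min_k\{H_k(n)+\log\max(k,1)\}$, and backtracking gives a minimizer. With orders at most $P_0$, this takes $O(n^2P_0|\mathcal G|)$ concave maximizations and $O(n^3)$ further operations.

\section{Conclusion and discussion}
Fitting the conditional generating function in place of the conditional mean gives a cost function that matches the MDL penalty for all thinning and innovation laws satisfying A1. This removes the minimum span, the bound on the number of changes and the need for a finite variance, and it extends detection to changes that preserve the conditional mean.

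The results have limits. The constants are not explicit and depend on $\kappa$ and $P_0$, and we report no simulations. Optimality refers to rates in $\delta_j$, and a change in the far tail of a law has small $\delta_j$. The criterion is conservative when $s^{X_t}$ varies little, so it is best suited to low counts. The bound on the order is removed only in the setting of Theorem \ref{strong}. A data-driven choice of $\mathcal G$ and an extension to INGARCH regimes are natural next questions.

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{equation}{0}
Write $L=\log n$ and $\psi(r)=\min(r,r^2)$. Positive constants $c,C$ may change from line to line. They, and all $o(\cdot)$ terms, depend only on $\kappa,P_0,w,x$ and never on $A$. The constant $A$ is chosen last, and $n$ is then taken large. Lemmas \ref{env}--\ref{chain} use only A1 and A2. We often omit $s$, and we truncate $W_t$ to $P_0+1$ coordinates unless a higher order is being fitted.

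An interval is \emph{pure} if it lies in one $S_j$, and \emph{simple} if it meets at most two of them. With $j(t)$ the regime in force at time $t$, put
\[
D_s(I,\theta)=\sum_{t\in I}\{\ell_{t,s}(\theta)-\ell_{t,s}(\theta_{j(t)})\},\qquad G(I,q)=\av{\max_{\Theta_q}D_s(I,\cdot)},
\]
and let $G(I)=G(I,P_0)$ and $G(\emptyset)=0$. Replacing the $i$-th average in (\ref{mdl}) by $G(I_i,q_i)$ changes the criterion by a quantity common to all candidates. Note that $G(I,p_j)\ge0$ for $I\subset S_j$.

Jensen's inequality gives $g_{k,j}(s)\ge s\ge\kappa$ for $k\ge1$, and Markov's inequality gives $g_{0,j}(s)\ge c$. For $k\in\{0,1,p_j\}$ we have $g_{k,j}(s)\le1-\kappa^2$. Hence
\begin{equation}\label{range}
|\theta_j(s)|\le C,\qquad\theta_{k,j}(s)\ge\kappa^2\quad(k=0,1,p_j).
\end{equation}
In particular $\delta_j\le C$, and under A3 every $n_j\ge cAL$.

Let $\Theta^*$ consist of the $\theta\in\Theta_{P_0}$ whose coordinates $0$ and $1$ are at least $\kappa^2/2$. Define
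\[
V_t=|W_t|\big(e^{-\kappa^2X_{t-1}/4}+e^{-\kappa^2X_t/4}\big).
\]
By (\ref{der}),
\begin{equation}\label{envelope}
|\nabla\ell_{t,s}(\theta)|\le CV_t,\qquad|\nabla^2\ell_{t,s}(\theta)|\le CV_t^2\qquad(\theta\in\Theta^*,\ s\in\mathcal G).
\end{equation}
The next lemma shows that $V_t$ has light tails even when $X_t$ does not. The reason is that a large count is very likely to be followed by large counts.

\begin{lemma}\label{env}
For $1\le t\le n$ and $v>0$, $\E X_t^\kappa\le C$ and $\Pr(V_t>v\mid\F_{t-P_0-1})\le Ce^{-cv}$.
\end{lemma}
\pf{Lemma \ref{env}} Let $\bar X_t$ be the conditional mean of $X_t$ given all the innovations. Then $\bar X_t\le(1-\kappa)\max_{1\le k\le P_0}\bar X_{t-k}+Z_t$. By induction,
\[
\bar X_t\le1/\kappa+\sum_{u=1}^t(1-\kappa)^{(t-u)/P_0}Z_u .
\]
Concavity and subadditivity of $y\mapsto y^\kappa$ give $\E X_t^\kappa\le\E\bar X_t^\kappa\le C$.

In every regime, $\E(e^{-bX_t}\mid\F_{t-1})\le\exp\{-\kappa(1-e^{-b})X_{t-1}\}$ for $b>0$. Iterating gives $\E(e^{-\kappa^2X_{t'}/4}\mid\F_u)\le e^{-cX_u}$ for $1\le u\le t'\le u+P_0$. For $v\ge1$, Markov's inequality then yields
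\[
\Pr\big(X_ue^{-\kappa^2X_{t'}/4}>v\mid\F_u\big)\le\mathbf 1\{X_u>v\}X_ue^{-cX_u}\le Ce^{-cv/2}.
\]
Apply this with $u=t-k$, $1\le k\le P_0$, and $t'\in\{t-1,t\}$. Lags with $u\le0$ are bounded by A1.\eop

\begin{lemma}\label{curv}
For each interval $I\subset S_j$ there is an event $\mathcal C(I)$, of probability at least $1-Ce^{-c|I|}$, on which
\[
Q_s(I',\theta)-Q_s(I',\theta_j)\le\nabla Q_s(I',\theta_j)^\top(\theta-\theta_j)-c|I|\psi(|\theta-\theta_j|)
\]
for all intervals $I'\supset I$, all $s\in\mathcal G$ and all $\theta\in\Theta_{P_0}$.
\end{lemma}
\pf{Lemma \ref{curv}} We first show that the process is often small. Let $\alpha_{i,j}=0$ for $i>p_j$, and put
\[
v_k=\sum_{i=k}^{P_0}(\alpha_{i,j}+\kappa/P_0),\qquad U_t=\sum_{k=1}^{P_0}v_kX_{t+1-k}.
\]
Then $\kappa/P_0\le v_k\le1$ and $v_1\alpha_{k,j}+v_{k+1}\le(1-\kappa/P_0)v_k$ for $k\le P_0$. So for $t\in S_j$ we have $\E(U_t-v_1Z_t\mid\F_{t-1})\le(1-\kappa/P_0)U_{t-1}$, and therefore
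\[
\E(U_t^\kappa\mid\F_{t-1})\le(1-\kappa/P_0)^\kappa U_{t-1}^\kappa+1/\kappa .
\]
Let $\Phi_t=1+U_t^\kappa$. There are constants $u_0$ and $\rho<1<R$ such that $\E(\Phi_t\mid\F_{t-1})$ is at most $\rho\Phi_{t-1}$ when $U_{t-1}>u_0$, and at most $R\Phi_{t-1}$ otherwise. Write $I=(a,a+h]$ and let $N$ count the $t\in[a,a+h)$ with $U_t\le u_0$. Successive conditioning gives $\E(\rho^{N-h}R^{-N})\le\E\Phi_a\le C$. Hence $N\ge ch$ except with probability $Ce^{-ch}$.

By A1 and Markov's inequality, there are integers $1\le z,b\le C$ with $F_{0,j}(\{z\})\ge c$ and $F_{1,j}(\{b\})\ge c$. Also $F_{k,j}(\{0\})\ge\kappa$ for $k\ge1$. Fix $y\in\{z,z+b\}^{P_0}$, and suppose that $U_t\le u_0$ and $(t,t+P_0+2]\subset I$. Prescribe the next $P_0+2$ steps as follows. All innovations equal $z$. All counting variables equal zero, except that from the second step on $B_{\cdot,1,1}$ may equal $b$. This involves boundedly many variables, and it can produce
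\begin{equation}\label{word}
W_{t'}=(1,y^\top)^\top,\qquad X_{t'}\ge1
\end{equation}
at $t'=t+P_0+2$. So (\ref{word}) has conditional probability at least $c$ given $\F_t$.

Run such trials at successive visits to $\{U_t\le u_0\}$ that are at least $P_0+2$ apart, and apply Azuma's inequality. Except with probability $Ce^{-ch}$, for every $y$ the event (\ref{word}) occurs at $ch$ or more times $t'\in I$. This is $\mathcal C(I)$.

The vectors in (\ref{word}) are bounded and span $\mathbb R^{P_0+1}$, and $(z,b)$ ranges over a finite set. By (\ref{der}) and (\ref{range}), on $\mathcal C(I)$ the smallest eigenvalue of $-\nabla^2Q_s(I',\theta)$ is at least $2ch$ whenever $|\theta-\theta_j|\le1$ and $\theta$ has positive intercept. It is nonnegative elsewhere. Integrating twice along the segment from $\theta_j$ to $\theta$ proves the inequality.\eop

\begin{lemma}\label{good}
There are a constant $C_0\ge1$ and an event $\Omega$, of probability at least $1-n^{-x}/2$, on which the following hold for all $t$, $j$, $s\in\mathcal G$ and intervals $I\subset S_j$.
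\begin{itemize}
\item[(a)] $X_t\le n^C$ and $V_t\le CL$.
\item[(b)] $|\nabla Q_s(I,\theta_i)|\le C\big(|I|\,|\theta_i-\theta_j|+\sqrt{|I|L}+L\big)$ for $|i-j|\le1$.
\item[(c)] If $|I|\ge C_0L$, then $\mathcal C(I)$ holds and $D_s(I,\theta)\le CL-c|I|\psi(|\theta-\theta_j|)$ on $\Theta_{P_0}$.
\end{itemize}
\end{lemma}
\pf{Lemma \ref{good}} Part (a) follows from Lemma \ref{env} and a union bound. For $t\in S_j$, (\ref{der}), (\ref{range}) and the mean value theorem give
\[
|\E\{\nabla\ell_{t,s}(\theta_i)\mid\F_{t-1}\}|\le C|W_t|\,|\mu_t(\theta_i)-\mu_t(\theta_j)|\le CV_t^2|\theta_i-\theta_j|.
\]
So the conditional mean of $\nabla\ell_{t,s}(\theta_i)$ given $\F_{t-P_0-1}$ has norm at most $C|\theta_i-\theta_j|$. Subtract this mean. Along each residue class modulo $P_0+1$, the remainders are martingale differences with conditionally exponential tails, by (\ref{envelope}) and Lemma \ref{env}. By Bernstein's inequality, their sum over $I$ exceeds $C(\sqrt{|I|y}+y)$ in norm with probability at most $Ce^{-y}$. Take $y=(x+4)L$ and sum over the at most $3n^3$ triples $(I,s,i)$. This proves (b).

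For large $C_0$, a union bound gives all the events $\mathcal C(I)$ in (c). With $r=|\theta-\theta_j|$, Lemma \ref{curv} and (b) then give
\[
D_s(I,\theta)\le C\sqrt{|I|L}\,r-c|I|\psi(r)\le C'L-\tfrac c2|I|\psi(r).
\]
The last step uses the arithmetic-geometric mean inequality if $r\le1$, and $|I|\ge C_0L$ if $r>1$.\eop

Call a nonnegative variable $E$ an \emph{e-variable on} $(a,b]$ if it is $\F_b$-measurable and $\E(E\mid\F_a)\le1$; the term follows Vovk and Wang (2021). By Lemma \ref{basic}, $\exp D_s(I',\theta)$ is an e-variable on $I$ for nonrandom $I'\subset I$ and $\theta$. Averages of e-variables on $I$ are e-variables on $I$. A product of e-variables on consecutive intervals is an e-variable on their union.

\begin{lemma}\label{net}
{\rm(i)} Every interval $I$ carries an e-variable $E^*(I)$ such that on $\Omega$, for all $q\le n$,
\[
G(I,q)\le\log E^*(I)+(2+o(1))(q+1)\log|I|+o(L).
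\]
{\rm(ii)} Every simple interval $I$ carries an e-variable $E(I)$ such that on $\Omega$,
\[
G(I)\le\log E(I)+C\log L .
\]
At most $L^C$ different variables $E(I)$ occur among the simple intervals with a given left endpoint. The same holds for a given right endpoint and, for each $j$, among the intervals $I\subset S_j$ with $|I|\ge n_j/L$.
\end{lemma}
\pf{Lemma \ref{net}} Suppose that $I'\subset I$ and sets $\mathcal N_s$ of at most $N$ parameters are nonrandom, and that on $\Omega$,
\[
\max_{\Theta_q}D_s(I,\cdot)\le\max_{\mathcal N_s}D_s(I',\cdot)+C\qquad(s\in\mathcal G).
\]
Let $E$ be the average of $\exp D_s(I',\theta)$, first over $\theta\in\mathcal N_s$ and then over $s$. By Jensen's inequality,
\begin{equation}\label{jensen}
G(I,q)\le\log E+\log N+C .
\end{equation}
The size of $\mathcal G$ does not enter. We now construct two such nets.

\emph{A global net.} Let $h=|I|$, $q\le n$ and $\theta\in\Theta_q$. Write $\eta_t=\theta^\top W_t$, so that
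\[
\ell_{t,s}=-s^{X_t}\eta_t+(1-s^{X_t})\log(1-e^{-\eta_t}).
\]
Modify $\theta$ in three steps.
\begin{enumerate}
\item Cap every coordinate at $\log(2h)$. Since $W_t$ has integer entries, each $\eta_t$ is unchanged or decreases to a value at least $\log(2h)$.
\item With $C$ from Lemma \ref{good}(a), set to zero all lag coordinates below $n^{-C-2}$, and add $1/h$ to the intercept. Each $\eta_t$ increases by an amount in $[0,1/h]$.
\item Round the nonzero coordinates down to integer powers of $e^{1/h}$. Each $\eta_t$, and by concavity each $1-e^{-\eta_t}$, is multiplied by a factor in $[e^{-1/h},1]$.
\end{enumerate}
Each step lowers each $\ell_{t,s}$ by at most $1/h$. The result lies in a nonrandom set of at most $(ChL)^{q+1}$ points, so (\ref{jensen}) holds with this $N$ and $I'=I$.

If $h>L/\log L$, mix the resulting e-variables over $q$ with weights $2^{-q}$. Since $\log(2ChL)\le(2+o(1))\log h$, this gives (i). If $h\le L/\log L$, use the parameter $\theta^*=(\log2,0,\dots,0)^\top$. We have $\ell_{t,s}(\theta)\le0=\ell_{t,s}(\theta^*)+\log2$ for all $\theta$. So $E^*(I)=\av{\exp D_s(I,\theta^*)}$ satisfies (i), with error $h\log2=o(L)$.

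For pure $I$ with $|I|<L^3$, the global net with $q=P_0$ has $N\le L^C$, and it defines $E(I)$.

\emph{A local net.} Let $I\subset S_j$ with $|I|\ge L^3$ and $2^k\le|I|<2^{k+1}$. Put $b=\lceil2^k/L^2\rceil$, and let $I'$ be the largest subinterval of $I$ of the form $(ub,vb]$ with integers $u,v$. A maximizer $\tilde\theta$ of $D_s(I,\cdot)$ on $\Theta_{P_0}$ has $D_s(I,\tilde\theta)\ge0$. Lemma \ref{good}(c) therefore gives
\[
|\tilde\theta-\theta_j|\le\rho:=C(L/2^k)^{1/2}=O(1/L).
\]
Round the coordinates of $\tilde\theta$ down to multiples of $2^{-k/2}/L$, obtaining $\theta'$. Then $\theta'$ is one of at most $L^C$ lattice points of $\Theta_{P_0}$ within $2\rho$ of $\theta_j(s)$. Both $\tilde\theta$ and $\theta'$ lie in $\Theta^*$.

Zero coordinates of $\tilde\theta$ are not moved, and the partial derivatives at its positive coordinates vanish. So the linear term of the Taylor expansion at $\tilde\theta$ is zero. By (\ref{envelope}) and Lemma \ref{good}(a),
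\[
D_s(I,\tilde\theta)-D_s(I,\theta')\le C|I|L^2|\theta'-\tilde\theta|^2\le C .
\]
The set $I\setminus I'$ consists of at most two intervals shorter than $b$. Concavity and Lemma \ref{good}(b) give
\[
D_s(I,\theta')-D_s(I',\theta')\le C(\sqrt{bL}+L)\rho\le C .
\]
Thus (\ref{jensen}) defines an $E(I)$ that satisfies the bound in (ii) and depends only on $(j,k,I')$. If $I$ is simple but not pure, let $E(I)$ be the product of the variables of its two pure pieces. This suffices because $G(I)$ is at most the sum of $G$ over those pieces.

It remains to count. With one endpoint given, there are at most $L^3$ short pure intervals. For the long ones there are at most $2L$ values of $k$, each with at most $CL^2$ choices of $I'$. For a simple interval that is not pure, one piece is then fixed and the other has a given endpoint. Finally, let $I\subset S_j$ and $|I|\ge n_j/L$. Short intervals of this kind exist only if $n_j\le L^4$. For long ones, each $k$ allows at most $(n_j/b+1)^2\le CL^6$ choices of $I'$.\eop

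The next lemma controls a run of any number of segments. The position of the whole run is paid for only once, and its two outer intervals are almost free. A \emph{chain} is a sequence of consecutive intervals $I_0,I_1,\dots,I_K,I_{K+1}$ with $K\ge1$. The intervals $I_1,\dots,I_K$ are nonempty and carry orders $q_i\le n$, and each of $I_0,I_{K+1}$ is empty or simple. Put $\chi_i=0$ if $I_i$ is simple and $q_i\le P_0$. Otherwise let $\chi_i=(2+o(1))(q_i+1)\log|I_i|$ be the term in Lemma \ref{net}(i).

\begin{lemma}\label{chain}
There is an event $\mathcal E_n\subset\Omega$, of probability at least $1-n^{-x}$, on which every chain satisfies
\[
G(I_0)+\sum_{i=1}^KG(I_i,q_i)+G(I_{K+1})\le(1+x)L+\sum_{i=1}^K(\log|I_i|+\chi_i)+K\,o(L).
\]
In particular, $G(I)\le CL$ on $\mathcal E_n$ for every pure $I$.
\end{lemma}
\pf{Lemma \ref{chain}} Let $\bar E(I)=\{E(I)+E^*(I)\}/2$, with $E(I)=1$ if $I$ is not simple. Let $E^-(y)$ be the average of the constant $1$ and the different variables $E(I)$ of simple intervals $I=(\cdot,y]$. Define $E^+(y)$ in the same way from intervals $(y,\cdot]$. Put
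\[
T=\sum_{K\ge1}\ \sum_{0\le y_0<\dots<y_K\le n}E^-(y_0)E^+(y_K)\prod_{i=1}^K\frac{\bar E((y_{i-1},y_i])}{4L(y_i-y_{i-1})}.
\]
Each product of e-variables has mean at most one. Summing over $y_0$ and over the lengths gives
\[
\E T\le n\sum_{K\ge1}\Big(\frac{1+L}{4L}\Big)^K\le n .
\]
Let $\mathcal E_n=\Omega\cap\{T\le2n^{1+x}\}$, which has the stated probability by Markov's inequality. On this event every summand of $T$ is at most $2n^{1+x}$. For the summand of a given chain, $E(I_0)\le L^CE^-(y_0)$ and $E(I_{K+1})\le L^CE^+(y_K)$, where $E(\emptyset)=1$. Take logarithms and apply Lemma \ref{net}.\eop

\pf{Theorem \ref{number}} Work on $\mathcal E_n$ and fix a minimizer. Call its intervals \emph{fitted segments}. Put
\[
r_j=\lceil A_1L/\delta_j^2\rceil\quad(1\le j\le m),\qquad r_0=r_{m+1}=0 .
\]
The constant $A_1$ is fixed in Step 1 and is large enough that $r_j\ge C_0L$ for $1\le j\le m$. Later constants may depend on it. By A3, for large $A$ and $1\le j\le m$,
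\begin{equation}\label{rj}
r_j\le\frac{2A_1}{A}\min(n_j,n_{j+1})\le\frac18\min(n_j,n_{j+1}).
\end{equation}

\emph{Step 1. No fitted segment of order at most $P_0$ contains $(\tau_j-r_j,\tau_j+r_j]$ for some $1\le j\le m$.} Suppose that $I$, of order $q$, does. It is cut by $k\ge1$ true change-points into $k+1$ pure pieces. Call such a point $\tau_i$ covered if both adjacent pieces have length at least $r_i$. The point $\tau_j$ is covered, and by (\ref{rj}) so is every point other than the first and the last. Hence at least $k/3$ points are covered. By (\ref{range}), for every $\theta$,
\[
\psi(|\theta-\theta_i|)+\psi(|\theta-\theta_{i+1}|)\ge c|\theta_i-\theta_{i+1}|^2 .
\]
Apply Lemma \ref{good}(c) to the pieces adjacent to a covered point, and $G\le CL$ to the others. Each piece is adjacent to at most two points, so
\[
G(I,q)\le CkL-cA_1kL,
\]
with $c,C$ free of $A_1$. Now replace $I$ by its pieces, with their true orders. Their values of $G$ are nonnegative, and the penalty rises by at most $CkL$. For large $A_1$ this lowers the criterion, a contradiction.

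\emph{Step 2. Main segments.} Suppose that $K\ge2$ fitted segments $I_1,\dots,I_K$ are those contained in $S_j$. Merge them into one segment of order $p_j$. Since all orders are at least one, the penalty falls by at least $KL+\sum_i\log|I_i|-CL$. Minimality and Lemma \ref{chain} give
\[
KL+\sum_i\log|I_i|-CL\le w\Big\{(1+x)L+\sum_i\log|I_i|+K\,o(L)\Big\}.
\]
Hence $K\le C$, and $S_j$ meets at most $C$ fitted segments. One of them, say $M_j$, contains at least $cn_j$ points of the middle half of $S_j$. By Step 1,
\begin{equation}\label{main}
M_j\subset(\tau_{j-1}-r_{j-1},\tau_j+r_j].
\end{equation}
By (\ref{rj}), the segments $M_1,\dots,M_{m+1}$ are distinct and occur in this order. For now, let $\hat p_j$ and $\hat\theta_j$ refer to $M_j$.

\emph{Step 3. Parameters on the main segments.} Let $\nabla_j(s)=\nabla Q_s(M_j,\theta_j)$. Apply Lemma \ref{good}(b) to the at most three pure pieces of $M_j$. Omitting the terms with $r_0$ and $r_{m+1}$, we get
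\[
|\nabla_j|\le C\big(\sqrt{n_jL}+r_{j-1}|\theta_{j-1}-\theta_j|+r_j|\theta_{j+1}-\theta_j|\big).
\]
Since $r_i\delta_i\le C\sqrt{r_iL}$ and $n_j\ge cAL$, (\ref{rj}) gives
\[
\max_s|\nabla_j(s)|\le CA^{-1/2}n_j,\qquad\|\nabla_j\|\le C\sqrt{n_jL}.
\]
For large $A$ the event $\mathcal C(M_j\cap S_j)$ holds, and so
\begin{equation}\label{quad}
Q_s(M_j,\theta)-Q_s(M_j,\theta_j)\le|\nabla_j|\,|\theta-\theta_j|-cn_j\psi(|\theta-\theta_j|).
\end{equation}

If $\hat p_j<p_j$, then $|\hat\theta_j-\theta_j|\ge\kappa^2$ for every $s$, by (\ref{range}). The right side of (\ref{quad}) at $\hat\theta_j$ is then at most $-cn_j\le-cAL$. Raising the order to $p_j$ costs at most $CL$, so this is impossible for large $A$.

Thus $\hat p_j\ge p_j$, and the left side of (\ref{quad}) is nonnegative at $\hat\theta_j$. It follows that $\min(1,|\hat\theta_j-\theta_j|)\le C|\nabla_j|/n_j<1$, and hence
\begin{equation}\label{par}
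\max_s|\hat\theta_j(s)-\theta_j(s)|\le CA^{-1/2},\qquad\|\hat\theta_j-\theta_j\|^2\le CL/n_j .
\end{equation}

Let $O$ be either overhang $M_j\cap S_{j\pm1}$, and let $r$ be the bound on its length in (\ref{main}). Concavity, Lemma \ref{good}(b), (\ref{par}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{over}
\av{Q_s(O,\hat\theta_j)-Q_s(O,\theta_j)}\le C\sqrt{rL}\sqrt{L/n_j}\le CA^{-1/2}L .
\end{equation}

\emph{Step 4. There are no other fitted segments.} Let $M_i$ and $S_i$ be empty for $i\notin\{1,\dots,m+1\}$. Suppose that, for some $0\le j\le m+1$, there are $K\ge1$ fitted segments $I_1,\dots,I_K$ between $M_j$ and $M_{j+1}$, with orders $q_i$. For $j=0$ this means before $M_1$, and for $j=m+1$ it means after $M_{m+1}$.

Cut the union of $M_j,I_1,\dots,I_K,M_{j+1}$ at $\tau_j$ only, discarding an empty part. Give the parts the orders $p_j,p_{j+1}$ and the parameters $\theta_j,\theta_{j+1}$. Each new part is at most $C$ times as long as the main segment it replaces, and by Step 3 its order is no larger. So the penalty falls by at least
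\[
KL+\sum_{i=1}^K\frac{q_i+1}2\log|I_i|-C .
\]

The new parameters are the true ones except on the overhangs $M_j\cap S_{j-1}$ and $M_{j+1}\cap S_{j+2}$, where (\ref{over}) applies. The rest of the union is the chain
\[
I_0=M_j\setminus S_{j-1},\quad I_1,\dots,I_K,\quad I_{K+1}=M_{j+1}\setminus S_{j+2}.
\]
All its intervals lie in $S_j\cup S_{j+1}$ and so are simple. Minimality and Lemma \ref{chain} give
\begin{equation}\label{key}
KL+\sum_{i=1}^K\frac{q_i+1}2\log|I_i|\le w(1+x)L+w\sum_{i=1}^K(\log|I_i|+\chi_i)+CA^{-1/2}L+K\,o(L).
\end{equation}
Here $\chi_i=0$ and $q_i\ge1$. Therefore
\[
K(1-o(1))\le w(1+x)+CA^{-1/2}.
\]
Since $w(1+x)<1$, this is impossible for large $A$ and $n$.

Hence the fitted segments are exactly $M_1,\dots,M_{m+1}$. So $\hat m=m$, and (\ref{main}) gives $|\hat\tau_j-\tau_j|\le r_j$. The remaining assertions were proved in Step 3.\eop

\pf{Theorem \ref{location}} \emph{Locations.} Write $\tau=\tau_j$ and $\delta=\delta_j$, and first consider $\hat\tau_j>\tau$. Let $\epsilon$ be a small constant. For a power of two $R\le r_j$, we have $(\tau,\tau+2R]\subset S_{j+1}$. Let $\mathcal B_R$ be the event that $\mathcal C((\tau,\tau+R])$ holds and
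\[
\sum_{t=\tau+1}^{\tau+2R}V_t^2\le CR,\qquad\av{\max_{r\le2R}|\nabla Q_s((\tau,\tau+r],\theta_{j+1})|^2}\le\epsilon^2R^2\delta^2 .
\]
The first inequality fails with probability at most $C/R$. To see this, centre $V_t^2$ at its bounded conditional mean given $\F_{t-P_0-1}$, and use Chebyshev's inequality along each residue class modulo $P_0+1$. The score at the true parameter is a martingale whose increments have bounded variance. By Doob's and Markov's inequalities, the second inequality fails with probability at most $C/(\epsilon^2R\delta^2)$. Since $\delta\le C$, we obtain $\Pr(\mathcal B_R^c)\le C/(\epsilon^2R\delta^2)$.

Suppose that $\mathcal E_n\cap\mathcal B_R$ holds and $R\le\hat\tau_j-\tau<2R$. Put $O=(\tau,\hat\tau_j]$. By (\ref{par}) and A3, both $\|\hat\theta_j-\theta_j\|$ and $\|\hat\theta_{j+1}-\theta_{j+1}\|$ are at most $CA^{-1/2}\delta$. Hence $\delta/2\le\|\hat\theta_j-\theta_{j+1}\|\le2\delta$, and $|\hat\theta_j-\theta_{j+1}|\le C$ for every $s$. Lemma \ref{curv} gives
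\[
\av{D_s(O,\hat\theta_j)}\le(2\epsilon-c)R\delta^2 .
\]
By (\ref{par}), $\hat\theta_{j+1}(s)\in\Theta^*$ for every $s$. Taylor's formula and (\ref{envelope}) give
\[
\av{D_s(O,\hat\theta_{j+1})}\ge-(\epsilon+C/A)R\delta^2 .
\]

Now move $\hat\tau_j$ to $\tau$, keeping the orders and parameters. The penalty changes by at most $CR/\min(n_j,n_{j+1})\le CR\delta^2/A$. The weighted quasi-likelihood rises by at least $w(c-3\epsilon-C/A)R\delta^2$. For small $\epsilon$ and large $A$ this contradicts minimality. Summing over powers of two,
\[
\Pr\big(\mathcal E_n\cap\{\hat\tau_j-\tau>M/\delta^2\}\big)\le\sum_{M/(2\delta^2)<R\le r_j}\Pr(\mathcal B_R^c)\le C/M .
\]
For $\hat\tau_j<\tau$, use the intervals $(\tau-r,\tau]$ and exchange $j$ and $j+1$. Doob's inequality still applies, because a sum over $(\tau-r,\tau]$ is a difference of two partial sums started at $\tau-2R$.

\emph{Orders.} On $\mathcal E_n$ we know that $\hat p_j\ge p_j$. If the inequality is strict, replace $(\hat p_j,\hat\theta_j)$ by $(p_j,\theta_j)$. This saves at least $\frac12\log|M_j|$ in penalty. By minimality and (\ref{over}),
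\[
\tfrac12\log n_j-C\le wG(M_j\cap S_j)+CA^{-1/2}L .
\]
Since $|M_j\cap S_j|\ge n_j/L$, Lemma \ref{net}(ii) shows that one of at most $L^C$ fixed e-variables exceeds $n_j^{1/(2w)}n^{-CA^{-1/2}}L^{-C}$. By Markov's inequality, this has probability at most
\[
L^Cn^{CA^{-1/2}}n_j^{-1/(2w)}.
\]
As $n_j\ge n^\kappa$ and $1+x<1/w$, this is at most $n_j^{-(1+x)/2}$ for large $A$ and $n$.\eop

\pf{Theorem \ref{strong}} Constants may now depend on the fixed model. For small $\kappa$, A1 and A2 hold with any $P_0\ge\max_jp_j$. Different regimes have different vectors of generating functions. By analyticity, these vectors cannot agree on all of $[s_0,s_1]$. Therefore
\[
\delta_j^2\to\frac1{s_1-s_0}\int_{s_0}^{s_1}|\theta_{j+1}(s)-\theta_j(s)|^2\,ds>0,
\]
and A3 eventually holds for every $A$.

\emph{Case (a).} Choose $1<x<1/w-1$. Then $n^{-x}$ and $n_j^{-(1+x)/2}$ are summable in $n$. Theorems \ref{number} and \ref{location} and the Borel--Cantelli lemma give the displayed assertions, however the samples for different $n$ are coupled. Theorem \ref{location} also gives $\hat\tau_j-\tau_j=O_p(1)$.

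The generating function $\hat g$ of $\hat F_{k,j}$ satisfies
\[
\|\hat g-g_{k,j}\|\le2\|\hat\theta_j-\theta_j\|+1/n\to0\quad\text{almost surely.}
\]
Generating functions are bounded by one on the unit disc, so they form a normal family. Every subsequential limit of $\hat g$ equals $g_{k,j}$ on $[s_0,s_1]$, and hence on the disc. So the coefficients converge, and Scheff\'e's lemma gives convergence in total variation.

\emph{Case (b).} Keep the same $x$. Apply Lemma \ref{chain}, with $\max_jp_j$ in place of $P_0$, to the chain of all $K=\hat m+1$ fitted segments $(I_i,q_i)$. The true candidate has penalty at most $CL$ and nonnegative values of $G$. With $\Sigma=\sum_i(q_i+1)\log|I_i|$, minimality gives
\[
KL+\Sigma/2\le CL+w\{(1+x)L+KL+(2+o(1))\Sigma+K\,o(L)\}.
\]
Since $w<1/4$, it follows that $K+\Sigma/L\le C_1$ for a constant $C_1$. In particular, every fitted segment of length at least $\sqrt n$ has order at most $2C_1$.

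Now fix $P_0\ge\max(2C_1,\max_jp_j)$ so large that, for large $n$,
\begin{equation}\label{high}
w\{1+(2+o(1))(q+1)\}\le(q+1)/2\qquad\text{for all }q>P_0 .
\end{equation}
Work also on the event $\mathcal E_n$ for this $P_0$, and follow the proof of Theorem \ref{number}. The bound $K\le C_1$ supplies the main segments of Step 2 directly. They have length at least $cn$, so their orders are at most $P_0$. Hence Step 1, (\ref{main}) and Step 3 apply to them.

Step 4 again yields (\ref{key}), now with arbitrary orders $q_i$. We have
\[
w(\log|I_i|+\chi_i)\le\frac{q_i+1}2\log|I_i|,
\]
by (\ref{high}) if $q_i>P_0$, and because $\chi_i=0$ otherwise. The same contradiction follows, so every fitted segment is a main segment.

Thus, with probability at least $1-2n^{-x}$, the minimizer has all its orders at most $P_0$. It then also minimizes the restricted criterion, and case (a) applies.\eop

\pf{Theorem \ref{lower}} The arguments are standard testing reductions; see Tsybakov (2009, Chapter 2). The counts are a function of the innovations and of counting variables whose law is the same in all the models. We may therefore assume that the independent Poisson innovations are observed. The likelihood ratio of Poisson$(1+d)$ to Poisson$(1)$ has second moment $e^{d^2}$ under the latter law.

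(i) Place the segment uniformly on one of $N=[n/h]-2$ disjoint interior blocks. The $\chi^2$ divergence of this mixture from the model without change is
\[
(e^{hd^2}-1)/N\le n^{1/4}/N\to0 .
\]
So the two error probabilities of any test sum to at least $1-o(1)$.

(ii) The two locations are $h=[d^{-2}]\ge1/(2d^2)$ apart. The Kullback--Leibler divergence of the model with the earlier change from the other is at most $hd^2\le1$. By the Bretagnolle--Huber inequality, the two error probabilities of any test sum to at least $1/(2e)$. Apply this to the test that chooses the location nearer to the estimate.\eop

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Ahmad, A. and Francq, C. (2016). Poisson QMLE of count time series models. \emph{J. Time Ser. Anal.} 37, 291--314.

Al-Osh, M. A. and Alzaid, A. A. (1987). First-order integer-valued autoregressive (INAR(1)) process. \emph{J. Time Ser. Anal.} 8, 261--275.

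Auger, I. E. and Lawrence, C. E. (1989). Algorithms for the optimal identification of segment neighborhoods. \emph{Bull. Math. Biol.} 51, 39--54.

Banerjee, I., Lei, J. and Mehrotra, S. (2026). Nonparametric multi change point detection for Markov chains via adaptive clustering. arXiv:2607.12369.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.

Cho, H. and Kirch, C. (2022). Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. \emph{Ann. Inst. Statist. Math.} 74, 653--684.

Csisz\'ar, I. and Shields, P. C. (2000). The consistency of the BIC Markov order estimator. \emph{Ann. Statist.} 28, 1601--1619.

Darolles, S., Gouri\'eroux, C. and Jasiak, J. (2006). Structural Laplace transform and compound autoregressive models. \emph{J. Time Ser. Anal.} 27, 477--503.

Davis, R. A., Lee, T. C. M. and Rodriguez-Yam, G. A. (2006). Structural break estimation for nonstationary time series models. \emph{J. Amer. Statist. Assoc.} 101, 223--239.

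Davis, R. A. and Yau, C. Y. (2013). Consistency of minimum description length model selection for piecewise stationary time series models. \emph{Electron. J. Stat.} 7, 381--411.

Diop, M. L. and Kengne, W. (2021). Piecewise autoregression for general integer-valued time series. \emph{J. Statist. Plann. Inference} 211, 271--286. arXiv:1911.00989.

Fearnhead, P. and Rigaill, G. (2019). Changepoint detection in the presence of outliers. \emph{J. Amer. Statist. Assoc.} 114, 169--183.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Hudecov\'a, \v S., Hu\v skov\'a, M. and Meintanis, S. G. (2015). Tests for time series of counts based on the probability-generating function. \emph{Statistics} 49, 316--337.

Hudecov\'a, \v S., Hu\v skov\'a, M. and Meintanis, S. G. (2017). Tests for structural changes in time series of counts. \emph{Scand. J. Stat.} 44, 843--865.

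Latour, A. (1998). Existence and stochastic structure of a non-negative integer-valued autoregressive process. \emph{J. Time Ser. Anal.} 19, 439--455.

Madrid Padilla, O. H., Yu, Y., Wang, D. and Rinaldo, A. (2021). Optimal nonparametric change point analysis. \emph{Electron. J. Stat.} 15, 1154--1201.

Papke, L. E. and Wooldridge, J. M. (1996). Econometric methods for fractional response variables with an application to 401(k) plan participation rates. \emph{J. Appl. Econometrics} 11, 619--632.

Risti\'c, M. M., Bakouch, H. S. and Nasti\'c, A. S. (2009). A new geometric first-order integer-valued autoregressive (NGINAR(1)) process. \emph{J. Statist. Plann. Inference} 139, 2218--2226.

Sheng, D. and Wang, D. (2023). Change-points analysis for generalized integer-valued autoregressive model via minimum description length principle. arXiv:2307.00466.

Sheng, D. and Wang, D. (2024). Inference for multiple change-points in generalized integer-valued autoregressive model. arXiv:2404.13834.

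Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. \emph{Ann. Statist.} 51, 1586--1610.

Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. \emph{Ann. Statist.} 49, 1736--1754.

Wang, D., Yu, Y. and Rinaldo, A. (2020). Univariate mean change point detection: penalization, CUSUM and optimality. \emph{Electron. J. Stat.} 14, 1917--1961.

Zheng, C., Eckley, I. A. and Fearnhead, P. (2022). Consistency of a range of penalised cost approaches for detecting multiple changepoints. \emph{Electron. J. Stat.} 16, 4497--4546.

Zou, C., Yin, G., Feng, L. and Wang, Z. (2014). Nonparametric maximum likelihood approach to multiple change-point problems. \emph{Ann. Statist.} 42, 970--1002.
\par}

\end{document}
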